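\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\KL}{\operatorname{KL}}

\title{Statistical and Low-Degree Limits of Multilevel Covariance Regression without a Common Eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel covariate-assisted principal regression relates covariance matrices to covariates through cluster-specific projections drawn from a von Mises--Fisher distribution. This distribution is meant to let clusters borrow information, but existing theory fixes the dimension, assumes an eigengap, and does not measure the gain. The gain is determined here in a model with no eigengap assumption, where subjects differ by truncated isotropic Gaussian perturbations that preserve the regression equation. Consider $m$ clusters of $n$ subjects, $T\ge2$ observations of dimension $p$ per subject, and concentration $\kappa\le p$. Set
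\[
N=n\min(1,T/p)^2,\qquad N_*=\frac{p^2}{1+\min(m,p)(\kappa/p)^4}.
\]
No estimator of a cluster's projection is consistent over the model when $N\ll p$, whatever $m$ and $\kappa$ are. When subjects can be paired on their covariates, $N\gg p$ suffices with a single cluster, and a polynomial-time estimator is consistent for $N\gg N_*\log p$. Conversely, every polynomial estimator of degree $2D$, with $D\ge\log(mn)$, has worst-case risk at least $1-CD^9(N+p)/N_*$, where the zero estimator has risk one. The hierarchy thus leaves the order of the statistical threshold unchanged, while it lowers the computational threshold, as measured by low-degree polynomials, by a factor of up to $p$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Functional connectivity is commonly summarized by one covariance matrix per subject. These matrices differ among people of the same age and sex, so covariates cannot be expected to explain all of their variation. A more modest goal is to find a subnetwork whose activity the covariates do explain. In a lifespan study this subnetwork may change from one age group to the next, and each group may be small. It is then important to know how far data from other groups can help.

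Classical models for several covariance matrices take their eigenvectors to be equal \citep{flury} or similar \citep{hoff}. Covariate-assisted principal regression places a log-linear model on the variance along one projection \citep{zhao}. \citet{green} proposed a multilevel version, MCAP, in which each cluster has its own projection, drawn from a von Mises--Fisher distribution. They proved consistency of the global optimizer of a hierarchical likelihood in fixed dimension. Their result does not need a common eigenbasis. It does need the projection to be an isolated generalized eigenvector of two weighted averages of the covariance matrices, which is their condition (A4). The von Mises--Fisher term is asymptotically negligible in their argument, so the result does not show what the hierarchy contributes.

We ask how far consistency extends when the dimension grows and (A4) is dropped, so that the regression equation alone must identify the projection. We study a model in which subjects vary isotropically in every way that this equation permits. For long scans and concentration $\kappa\le p$, the statistical threshold is of order $p$ subjects per cluster, and other clusters cannot reduce this order. The computational picture is different. For an isolated cluster, polynomial estimators of polylogarithmic degree need about $p^2$ subjects. With $m$ clusters they need about $p^2/\{1+\min(m,p)(\kappa/p)^4\}$, and a spectral algorithm succeeds at this size. These computational statements hold up to logarithmic factors when $m$ and $n$ are polynomial in $p$. The upper bounds use pairs of subjects with equal covariates.

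With one cluster and no sampling noise, the problem is to find a planted solution of random homogeneous quadratic equations, or equivalently a rank-one matrix in a subspace. \citet{jlv} and \citet{dww} give efficient algorithms when the number of equations is of order $p^2$. \citet{hk} study the refutation of random polynomial systems, and \citet{bkw} prove low-degree detection bounds for negatively spiked covariance models. Low-degree lower bounds for estimation originate with \citet{sw} and were sharpened by \citet{sohn}. The closest such bounds are those for tensor principal component analysis \citep{kmw,twz,fs}, which concern one spike in additive Gaussian noise. Here the perturbations have a singular covariance that depends on the signal, they are seen through Wishart sampling, and $m$ signals are coupled by an unknown direction. To our knowledge, no earlier bound gives the dependence on $m$, $\kappa$ or $T$.

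Section~\ref{sec:motivation} describes the design that motivates the question. Section~\ref{sec:model} presents the model, the algorithm and the theorems. Section~\ref{sec:discussion} discusses their scope, and the Appendix contains the proofs.

\section{Motivation: Age Clusters in a Lifespan Study}
\label{sec:motivation}

\citet{green} analyze $p=75$ brain regions in $m=17$ age clusters of the Human Connectome Project. Each subject supplies $229$ or $590$ time points, and cluster sizes range from $24$ to $231$. All eleven clusters from age $36$ onward have fewer subjects than regions. One of the main findings, that the subnetworks become more alike late in life, concerns the projections of these small clusters.

A fixed-dimension limit cannot say whether such a study would gain most from longer scans, larger clusters or more clusters. Nor can it say how alike the clusters must be for pooling to help. The results below answer these questions for one explicit model. Their constants are unspecified, so they give no verdict on this particular data analysis.

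\section{Model and Methods}
\label{sec:model}

Let $y_{ijt}\sim\mathcal N(0,\Sigma_{ij})$ be conditionally independent vectors in $\R^p$, for cluster $i\le m$, subject $j\le n$ and time $t\le T$, where $T\ge2$. The MCAP model states that, for unit vectors $\gamma_i$,
\begin{equation}\label{eq:mcap}
\log(\gamma_i^\top\Sigma_{ij}\gamma_i)=\mu_{ij},
\end{equation}
where $\mu_{ij}$ is a mixed-effects linear predictor in the covariates $x_{ij}$. We condition on the covariates and the random coefficients, and treat the $\mu_{ij}$ as unknown constants.

Equation~\eqref{eq:mcap} leaves the rest of $\Sigma_{ij}$ free. To complete it, let $\mathbb S$ be the space of symmetric $p\times p$ matrices with the Frobenius inner product, and let $G$ be standard Gaussian on $\mathbb S$. For a unit vector $u$, put
\[
G^u=G-(u^\top Gu)\,uu^\top .
\]
This is $G$ conditioned on $u^\top Gu=0$. Let $\nu_u$ be the law of $G^u$ given $\|G^u\|\le4\sqrt p$, where $\|\cdot\|$ is the operator norm. We take
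\begin{equation}\label{eq:model}
\Sigma_{ij}=e^{\mu_{ij}}\{M_i(x_{ij})+\tau G_{ij}\},\qquad \tau=\frac1{16\sqrt p}.
\end{equation}

\begin{assumption}\label{ass}
The following conditions hold.
\begin{description}
\item[(B1)] The $\gamma_i$ are independent von Mises--Fisher vectors with mean direction $\gamma$ and concentration $0\le\kappa\le p$.
\item[(B2)] The unknown matrix $M_i(x)\in\mathbb S$ is a function of $x$ and $\gamma_i$. Its eigenvalues lie in $[1/2,2]$, and $\gamma_i^\top M_i(x)\gamma_i=1$.
\item[(B3)] Given the projections, the $G_{ij}\sim\nu_{\gamma_i}$ are independent.
\item[(B4)] Each cluster contains $\lfloor n/4\rfloor$ known disjoint pairs of subjects, with equal covariates within a pair. Within a cluster, the linear predictors of these subjects differ by at most a constant $K$.
\end{description}
\end{assumption}

Under (B2) and (B3), equation~\eqref{eq:mcap} holds exactly, and the eigenvalues of $e^{-\mu_{ij}}\Sigma_{ij}$ lie in $[1/4,9/4]$. Almost surely $\gamma_i$ is not an eigenvector of any $\Sigma_{ij}$. Condition (B4) holds with $K=0$ for a single binary covariate, and it is used only in the upper bounds. The lower bounds use the submodel $M_i\equiv I$. There both limiting matrices in condition (A4) of \citet{green} are multiples of the identity.

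Throughout, write
\[
\rho=\kappa/p,\quad \theta=\min(1,T/p),\quad \bar m=\min(m,p),\quad N=n\theta^2,\quad N_*=\frac{p^2}{1+\bar m\rho^4},
\]
so that $p/2\le N_*\le p^2$. Decompose
\[
\gamma_i=t_i\gamma+(1-t_i^2)^{1/2}w_i,\qquad t_i=\gamma^\top\gamma_i .
\]
The vector $w_i$ is uniform on the unit sphere of $\gamma^\perp$ and independent of $t_i$. It is the part of the projection that is specific to cluster $i$. A unit-vector estimator is \emph{consistent} if $|\hat\gamma_i^\top\gamma_i|\to1$ in probability as $p\to\infty$. All parameters except $K$ may vary with $p$.

\subsection{Methods}

The projection $\gamma_i$ is the direction in which subjects with equal covariates do not differ. Splitting each scan separates such differences from sampling noise. Let $S_j$ and $S_j'$ be the sample covariance matrices of subject $j$, computed about the known mean zero from two disjoint sets of $\lfloor T/2\rfloor$ observations. For a matched pair $l=(j,j')$, put $\Delta_l=S_j-S_{j'}$ and $\Delta_l'=S_j'-S_{j'}'$. For a set $J$ of pairs in cluster $i$ and a unit vector $v$, define
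\[
A_J=\frac1{2|J|}\sum_{l\in J}(\Delta_l\Delta_l'+\Delta_l'\Delta_l),\quad
B_J(v)=\frac1{|J|}\sum_{l\in J}(v^\top\Delta_lv)\Delta_l',\quad
\hat s_J=\frac{\tr A_J}{p(p+1)/2-1}.
\]
Let $s_J$ be the average of $2\tau^2e^{2\mu_{ij}}$ over these pairs. Given $\gamma_i$, and up to errors exponentially small in $p$,
\begin{equation}\label{eq:means}
\frac{\E A_J}{s_J}=\frac{p+1}2I-\gamma_i\gamma_i^\top,\qquad
\frac{\E B_J(v)}{s_J}=vv^\top-(v^\top\gamma_i)^2\gamma_i\gamma_i^\top,\qquad
\frac{\E\hat s_J}{s_J}=1 .
\end{equation}
The error bound for $B_J(v)$ will be smaller than that for $A_J$ by a factor $\sqrt p$. Its signal, however, requires a vector $v$ that is already correlated with $\gamma_i$. The other clusters supply this vector. Both contractions have precedents in tensor principal component analysis, namely partial traces \citep{hsss} and the use of side information \citep{mr}.

\subsection{Algorithm}

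In each cluster $h$, fix two disjoint sets $J_h$ and $J_h'$ of $\lfloor n/8\rfloor$ matched pairs. Let $y_h$ be one observation from a subject in $J_h'$. It serves to put the clusters on a common scale. Algorithm~\ref{alg} runs in polynomial time and uses no knowledge of $\kappa$, $\gamma$, $\mu_{ij}$ or $M_i$.

\begin{algorithm}[ht]
\caption{Estimation of the projection of cluster $i$.}\label{alg}
\begin{algorithmic}[1]
\State Let $v_1$ be a unit eigenvector for the smallest eigenvalue of $A_{J_i}$. If $m=1$, return $v_1$.
\State Fix a set $O$ of $\bar m-1$ clusters other than $i$. Let $\hat\gamma$ be a unit eigenvector for the smallest eigenvalue of $\sum_{h\in O}\|y_h\|^{-4}A_{J_h}$.
\State Let $v_2$ be a unit eigenvector for the largest eigenvalue of $\hat\gamma\hat\gamma^\top-B_{J_i}(\hat\gamma)/\hat s_{J_i}$.
\State Return the $v\in\{v_1,v_2\}$ with the smaller value of $v^\top B_{J_i'}(v)v$.
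\end{algorithmic}
\end{algorithm}

\subsection{Asymptotic properties}

\textit{Unrestricted estimators.}
The statistical threshold depends on neither $m$ nor $\kappa$.

\begin{theorem}\label{thm:stat}
\begin{enumerate}
\item[(i)] Assume (B1)--(B3) and $M_h\equiv I$ for all $h$. There is an absolute constant $C$ such that every unit-vector estimator, even one that knows $\gamma$, $\kappa$ and all the linear predictors, satisfies
\[
\E(\hat\gamma_i^\top w_i)^2\le C(N+1)/p .
\]
In particular, no estimator is consistent if $N\le cp$, for a small absolute constant $c$.
\item[(ii)] Under Assumption~\ref{ass}, if $N/p\to\infty$, there is a consistent estimator of $\gamma_i$ that uses only cluster $i$.
\end{enumerate}
\end{theorem}

\textit{Polynomial-time and low-degree estimators.}
The estimator in part (ii) searches an exponentially large set. The next two theorems concern the cost of avoiding this search.

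\begin{theorem}\label{thm:alg}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is consistent if $N/(N_*\log p)\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:ld}
Assume (B1)--(B3) and $M_h\equiv I$ for all $h$, and let $\gamma$ be uniform on the sphere. Let $D\ge\max\{1,\log(mn)\}$ be an integer. Let $\hat U$ be a matrix whose entries are polynomials of total degree at most $2D$ in the observations from all clusters. Its coefficients may depend on $\kappa$ and the linear predictors. Then, for an absolute constant $C$,
\[
\E\|\hat U-\gamma_i\gamma_i^\top\|_F^2\ \ge\ 1-CD^9\,\frac{N+p}{N_*}.
\]
\end{theorem}

The estimator $\hat U=0$ has risk one. If $m$ and $n$ are polynomial in $p$ and $N+p\le p^{-\epsilon}N_*$ for a fixed $\epsilon>0$, polynomials of degree $p^{\epsilon/10}$ are therefore asymptotically no better than ignoring the data. This holds however large $T$ is. More generally, no estimator covered by Theorem~\ref{thm:ld} has vanishing risk when $N\le cN_*/D^9$. Theorem~\ref{thm:ld} gives this if $N_*\ge4CD^9p$. Otherwise it follows from Theorem~\ref{thm:stat}(i), applied to the leading singular vector of $\hat U$.

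\begin{table}[ht]
\caption{Thresholds for $N$, which is the number of subjects per cluster when $T\ge p$. The last column is up to logarithmic factors, for polylogarithmic degree and $m,n$ polynomial in $p$.}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Regime & Statistical & Algorithm~\ref{alg} and low-degree bound\\
\hline
$\kappa\le p^{3/4}$ or $m\le(p/\kappa)^4$ & $p$ & $p^2$\\
$(p/\kappa)^4\le m\le p$ & $p$ & $p^6/(m\kappa^4)$\\
$m\ge p$ and $p^{3/4}\le\kappa\le p$ & $p$ & $p^5/\kappa^4$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the three regimes. Pooling can start to help only at $\kappa\asymp p^{3/4}$, and its benefit saturates at $m\asymp p$. The two thresholds meet when $\kappa\asymp p$ and $m\gtrsim p$. The condition $T>p$ of \citet{green} is not needed, although for a fixed total scan time $nT$ the effective size $N$ is largest at $T=p$.

Theorem~\ref{thm:ld} cannot be obtained by showing that the data resemble pure noise. Given the projections, $\gamma^\top G_{ij}\gamma$ has variance about $1-t_i^4$, and this deficit can be detected long before $w_i$ can be estimated. The proof instead shows that a low-degree statistic has small correlation with \emph{every} function of the projections, conditionally on $\gamma$ and the $t_i$ when $m\ge p$. Its main tool is a Poincar\'e inequality in a norm that weights spherical harmonics by their degree.

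\section{Discussion}
\label{sec:discussion}

The results describe how far consistency for MCAP extends in model~\eqref{eq:model} once the eigengap is removed. The regression equation still identifies the projections, at an effective cluster size of order $p$. Low-degree estimators need the larger size $N_*$, up to logarithmic factors, and a spectral method attains it. The other clusters help by locating a direction from which the search within a cluster becomes easy.

The scope is limited in four ways. First, the hard instances have no eigengap. They do not contradict the theorem of \citet{green}, and a strong covariate effect confined to $\gamma_i$ can make the problem easier. Second, Theorem~\ref{thm:ld} is a statement about polynomials. Such bounds are standard evidence of computational hardness, but they do not prove it, and exceptions are known in other models \citep{jv}. We do not claim that Algorithm~\ref{alg} is itself a polynomial. Third, the upper bounds rely on matched pairs and on isotropy of the perturbations. The algorithm is meant to show that the threshold is attainable, and it has not been evaluated on data. Fourth, the factor $D^9$ has not been optimized. Sharp constants, anisotropic heterogeneity and a quantitative eigengap are natural next questions.

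\appendix
\numberwithin{equation}{section}

\section{Theory and Proof}

Constants $c,C>0$ may change from line to line. They are absolute, except that in the upper bounds they may depend on $K$. We may assume that $p$ is large. For $p\times p$ matrices, $\|\cdot\|$ is the operator norm. Vectors and higher-order tensors carry the Euclidean norm.

\subsection{Preliminaries}

Since $\E\lambda_{\max}(G)\le\sqrt{2p}$, Gaussian concentration gives
\begin{equation}\label{eq:trunc}
P(\|G^u\|>4\sqrt p)\le P(\|G\|>3\sqrt p)+P(|u^\top Gu|>\sqrt p)\le3e^{-p/2}.
\end{equation}
The density of $t_i$ is proportional to $e^{\kappa t}(1-t^2)^{(p-3)/2}$. It is $(p-3)$-strongly log-concave, and its mode $t_0$ solves $\kappa=(p-3)t_0/(1-t_0^2)$. Comparison with a half-normal law on each side of the mode gives
\begin{equation}\label{eq:vmf}
\rho/2\le t_0\le\min(2\rho,2/3),\qquad P(|t_i-t_0|>x)\le e^{-(p-3)x^2/2}.
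\end{equation}

We use the following published inequalities.
\begin{description}
\item[(F1)] Let $X_1,\dots,X_q$ be independent $p\times p$ matrices with $\E X_lX_l^\top\preceq a^2I$, $\E X_l^\top X_l\preceq a^2I$ and $\E\|X_l\|^8\le b^8$. Their average $\bar X$ satisfies
\[
(\E\|\bar X-\E\bar X\|^2)^{1/2}\le C\{a(\log p/q)^{1/2}+bq^{-7/8}\log p\}.
\]
This is the main theorem of \citet{tropp}, combined with $\E\max_l\|X_l\|^2\le q^{1/4}b^2$.
\item[(F2)] If $h$ is a polynomial of degree at most $D$ in a Gaussian vector, with values in a Euclidean space, then $\E\|h\|^4\le9^D(\E\|h\|^2)^2$ \citep[Chapter 5]{janson}.
\item[(F3)] On a product of spheres with the uniform measure, say that $h$ has \emph{harmonic degree} $\ell$ if it is a sum of products of spherical harmonics, one for each sphere, whose degrees add to $\ell$. Then $\|h\|_{L^q}\le(q-1)^{\ell/2}\|h\|_{L^2}$ for $q\ge2$. This is the tensorized hypercontractivity of the Poisson semigroup \citep{beckner}.
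\end{description}

\begin{lemma}\label{lem:mom}
Under Assumption~\ref{ass}, condition on the projections. Let $J$ contain $q$ matched pairs of cluster $i$, let $u=\gamma_i$, and fix a unit vector $v$. Write $X\lesssim r$ if $(\E X^2)^{1/2}\le Cr+e^{-cp}$. Then:
\begin{enumerate}
\item[(a)] $|\hat s_J/s_J-1|\lesssim q^{-1/2}$.
\item[(b)] $|v^\top B_J(v)v/s_J-1+(u^\top v)^4|\lesssim(q\theta^2)^{-1/2}$.
\item[(c)] If $q\theta^2\ge p$, then $\|B_J(v)/s_J-vv^\top+(u^\top v)^2uu^\top\|\lesssim\{p\log p/(q\theta^2)\}^{1/2}$.
\item[(d)] Let each cluster $h$ in a set $O$ supply a set $J_h$ of $q$ pairs, and fix weights $0\le a_h\le C/|O|$. If $|O|q\theta^2\ge p^2$, then
\[
\Big\|\sum_{h\in O}a_h\Big(\frac{A_{J_h}}{s_{J_h}}-\frac{p+1}2I+\gamma_h\gamma_h^\top\Big)\Big\|\lesssim\Big(\frac{p^2\log p}{|O|q\theta^2}\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale each cluster so that $|\mu_{ij}|\le K$ for the paired subjects. Then $s_J\asymp1/p$. Given the perturbations, $\Delta_l$ and $\Delta_l'$ are independent with common mean $e^{\mu_{ij}}\tau(G_{ij}-G_{ij'})$, whose operator norm is at most $C$. The law $\nu_u$ has mean zero. By \eqref{eq:trunc}, its second moments differ by at most $e^{-cp}$ from those of $G^u$, which satisfy
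\[
\E(G^u)^2=\tfrac{p+1}2I-uu^\top,\qquad \E(v^\top G^uv)G^u=vv^\top-(u^\top v)^2uu^\top .
\]
This proves \eqref{eq:means}.

A sample covariance matrix $S$ of $T'=\lfloor T/2\rfloor$ observations satisfies $\E(S-\Sigma)^2=(\Sigma^2+\Sigma\tr\Sigma)/T'$ and $\Var\langle S,H\rangle\le2\|\Sigma\|^2\|H\|_F^2/T'$. Together with the usual moment bounds for Gaussian matrices and $\chi^2$ variables, these give
\begin{gather*}
\E(\Delta_l^2\mid G_{ij},G_{ij'})\preceq C\theta^{-1}I,\qquad \E\langle\Delta_l,\Delta_l'\rangle^2\le Cp^2,\\
(\E\|\Delta_l\|^{16})^{1/16}\le C\theta^{-1},\qquad (\E|v^\top\Delta_lv|^{16})^{1/16}\le C(p\theta)^{-1/2}.
\end{gather*}
Parts (a) and (b) follow by adding variances.

For (c), apply (F1) to $(v^\top\Delta_lv)\Delta_l'$. By conditional independence we may take $a=Cp^{-1/2}\theta^{-1}$ and $b=Cp^{-1/2}\theta^{-3/2}$. The second term in (F1) is at most a constant times the first when $q\theta^2\ge p$. For (d), apply (F1) to the $|O|q$ weighted matrices $\Delta_l\Delta_l'$, with $a=C\theta^{-1}$ and $b=C\theta^{-2}$. The first term again dominates, since $|O|q\theta^2\ge p^2$ and $\theta\ge1/p$.
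\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\textit{Part (i).}
Rescale so that $\mu_{ij}=0$, and condition on $t_i=t$. By \eqref{eq:vmf} we may assume $|t|\le3/4$, at a cost of $e^{-cp}$. The other clusters are independent of cluster $i$, so we may condition on them too. Write $u=\gamma_i$, $w=w_i$, and $Y$ for the data.

If $v$ is uniform on the unit sphere of $\gamma^\perp$, then $\E\exp\{(p-1)(z^\top v)^2/4\}\le\sqrt2$ for every fixed unit vector $z$. For any coupling of such a $v$ with $Y$, the variational formula for the mutual information $I(v;Y)$ therefore gives
\begin{equation}\label{eq:dv}
\E(\hat\gamma_i^\top v)^2\le C\{I(v;Y)+1\}/p .
\end{equation}
Recall also that $I(v;Y)\le\E\KL(P_{Y\mid v}\|Q)$ for every fixed law $Q$.

Suppose first that $T\le p$, and take $v=w$. Let $P_u$ be the law of one subject's data. Let $Q$ be that law when the covariance is $I+\tau G\mathbf 1\{\|G\|\le5\sqrt p\}$. Write $G=G^u+\xi uu^\top$, where $\xi\sim\mathcal N(0,1)$ is independent of $G^u$. Then $Q\ge(1-4e^{-p/2})Q_u$, where $Q_u$ is obtained by conditioning on $\|G^u\|\le4\sqrt p$ and $|\xi|\le\sqrt p$. Convexity of relative entropy, applied given $\Sigma=I+\tau G^u$, yields
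\[
\KL(P_u\|Q)\le-\E\log L+Ce^{-p/2},\qquad
L=\E_\xi\Big[(1+a\xi)^{-T/2}\exp\Big\{\frac{a\xi X}{2(1+a\xi)}\Big\}\Big].
\]
Here $X\sim\chi^2_T$, $\xi$ is truncated, and $a=\tau u^\top\Sigma^{-1}u\le1/(12\sqrt p)$.

We have $\E L=1$, and Jensen's inequality gives $\log L\ge-a^2X$. Since $x-1-\log x\le(x-1)^2/x$, splitting at $L=1/e$ gives
\[
-\E\log L\le e\,\E(L-1)^2+\E(a^2X\mathbf 1\{a^2X>1\})\le e\,\E(L-1)^2+e^{-cp}.
\]
Let $\xi'$ be an independent copy of $\xi$. A second-order Taylor expansion, whose linear term has mean zero, gives
\[
\E L^2=\E(1-a^2\xi\xi')^{-T/2}\le1+C(T/p)^2\,\E\big(\xi^2\xi'^2e^{|\xi\xi'|/144}\big)\le1+C\theta^2 .
\]
As $\theta\ge1/p$, the exponentially small terms are at most $C\theta^2$. Hence $I(w;Y)\le Cn\theta^2$, and \eqref{eq:dv} proves the claim.

Now suppose that $T>p$, so that $N=n$. We may assume $n\le p/2$. Reveal the $G_{ij}$, and remove their truncation at a cost of $3ne^{-p/2}$ in total variation. Given $w$, draw $v$ independently of the data and uniformly from the cap $\{v^\top w\ge1/2\}$ in the unit sphere of $\gamma^\perp$. Given $v$, the vector $w$ is then uniform on a cap of measure at least $e^{-Cp}$.

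Let $Q$ now be standard Gaussian on $\mathbb S^n$. For $0<\lambda<1$, let $L_{u,\lambda}$ be the density with respect to $Q$ of $n$ independent Gaussians with covariance $I-\lambda\,uu^\top\otimes uu^\top$. For $u,u'$ corresponding to $w,w'$,
\[
\E_QL_{u,\lambda}L_{u',\lambda}=\{1-\lambda^2(u^\top u')^4\}^{-n/2}\le C^n\{1-(w^\top w')^2\}^{-n/2},
\]
because $1-|u^\top u'|\ge(1-t^2)(1-|w^\top w'|)$. For independent uniform $w,w'$, the beta integral gives $\E\{1-(w^\top w')^2\}^{-p/4}\le C$. When both are conditioned on the cap, this expectation is at most $e^{Cp}$. By Jensen's inequality with exponent $2n/p\le1$, the displayed quantity has average at most $e^{Cn}$ over the cap.

The mixture over the cap therefore has relative entropy at most $Cn$ with respect to $Q$. By weak lower semicontinuity, this remains true at $\lambda=1$. Thus $I(v;Y)\le Cn$. Finally $\E(vv^\top\mid w)\succeq ww^\top/4$, so $\E(\hat\gamma_i^\top w)^2\le4\E(\hat\gamma_i^\top v)^2$, and \eqref{eq:dv} applies.

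The assertion about consistency follows because $(\gamma_i^\top w_i)^2=1-t_i^2\ge7/16$ with probability tending to one.

\textit{Part (ii).}
We use a median of block estimates over a net, as in \citet{lm}. Let $\epsilon=p/N$, and take an $\epsilon$-net of the sphere with at most $(3/\epsilon)^p$ points. Form $B=\lceil16p\log(3/\epsilon)\rceil$ disjoint blocks of $q\asymp n/B$ pairs each. Then $q\theta^2\to\infty$.

By Lemma~\ref{lem:mom}(a) and (b), there is $\eta\to0$ such that, for each $v$, each block statistic $v^\top B_J(v)v/\hat s_J$ is within $\eta$ of $1-(v^\top\gamma_i)^4$ with probability at least $3/4$. By Hoeffding's inequality, the median over blocks fails to be this close with probability at most $e^{-B/8}$. A union bound covers the whole net. With probability tending to one, the net point with the smallest median satisfies $1-(v^\top\gamma_i)^4\le2\eta+2\epsilon^2$. \qed

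\subsection{Proof of Theorem~\ref{thm:alg}}

Given the projections, the pairs in $J_i'$ are independent of $v_1$ and $v_2$. By Lemma~\ref{lem:mom}(b), it suffices to show that one of these two candidates is consistent. Fix a large constant $C_0$. By passing to subsequences, we may treat two cases separately.

If $\bar m\rho^4\le C_0$, then $N/(p^2\log p)\to\infty$. Lemma~\ref{lem:mom}(d), with $O=\{i\}$, shows that $\frac{p+1}2I-A_{J_i}/s_{J_i}=\gamma_i\gamma_i^\top+o_P(1)$ in operator norm. Hence $v_1$ is consistent.

Suppose that $\bar m\rho^4>C_0$. Then $\rho\ge p^{-1/4}$ and
\begin{equation}\label{eq:small}
\frac{p\log p}N\le\frac{p^2\log p}{\bar mN}=o(\rho^4).
\end{equation}
Let $a_h\propto\|y_h\|^{-4}s_{J_h}$ have sum one over $O$. With probability tending to one, the following three statements hold. All $a_h\asymp1/\bar m$, by $\chi^2$ concentration. All $t_h\ge\rho/4$ for $h\in O\cup\{i\}$, by \eqref{eq:vmf}. Finally $\|\sum_{h\in O}w_hw_h^\top\|\le C$, since $|O|\le p$.

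Write $\sum_ha_h\gamma_h\gamma_h^\top=XX^\top$, where $X=\gamma b^\top+W$, $b_h=a_h^{1/2}t_h$ and $W^\top\gamma=0$. Then $\|b\|\ge\rho/4$ and $\|W\|^2\le C/\bar m\le C\rho^2/C_0$. Apply Lemma~\ref{lem:mom}(d) given the $y_h$, and use \eqref{eq:small}. The vector $\hat\gamma$ is a leading eigenvector of a matrix within $o_P(\rho^2)$ of $XX^\top$, so
\[
\big(|\hat\gamma^\top\gamma|\,\|b\|+\|W\|\big)^2\ge\|X^\top\hat\gamma\|^2\ge\|b\|^2-o_P(\rho^2).
\]
For large $C_0$, this gives $|\hat\gamma^\top\gamma|\ge1/2$ with probability tending to one.

Since $\hat\gamma$ is independent of cluster $i$, we have $\hat\gamma^\top w_i=O_P(p^{-1/2})=o_P(\rho)$. Hence $|\hat\gamma^\top\gamma_i|\ge\rho/10$ with probability tending to one. By Lemma~\ref{lem:mom}(a), (c) and \eqref{eq:small}, the matrix in Step 3 equals $(\hat\gamma^\top\gamma_i)^2\gamma_i\gamma_i^\top+o_P(\rho^2)$. Thus $v_2$ is consistent. \qed

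\subsection{Proof of Theorem~\ref{thm:ld}}

Rescale so that $\mu_{ij}=0$, and put $\delta=D^9(N+p)/N_*$. We may assume that $\delta$ is smaller than a suitable absolute constant, since otherwise the claim is trivial. In particular, $D^9/p\le\delta$ is small. Write $u=(u_1,\dots,u_m)$ for the projections, and define a law $\pi$ for $u$ as follows.

\begin{description}
\item[Case I ($m\ge p$).] Here $p/N_*=\rho^4+1/p$. Set $\sigma=2\rho+(4D/p)^{1/4}$, so that $\sigma^4\le CDp/N_*\le1$. By \eqref{eq:vmf}, the event $\max_h|t_h|\le\sigma$ fails with probability at most $\exp(D-\sqrt{Dp}/2)\le1/p$. On this event, $\pi$ is the conditional law of $u$ given $\gamma,t_1,\dots,t_m$.
\item[Case II ($m<p$).] Set $\sigma=(2D/p)^{1/4}$, and let $\pi$ be the unconditional law of $u$.
\end{description}

For a Euclidean space $\mathcal K$, let $\Sym^r\mathcal K$ be its symmetric tensors of order $r$. We multiply such tensors by taking the tensor product and projecting orthogonally onto symmetric tensors. Formal series then form a commutative algebra, in which a series with constant term one is invertible. Set
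\[
\mathcal K=(\Sym^4\R^p)^m,\qquad V(u)=(u_1^{\otimes4},\dots,u_m^{\otimes4})\in\mathcal K,\qquad e^V=\sum_{r\ge0}V^{\otimes r}/r!\,.
\]
The first two lemmas factor $e^V$ into a nonrandom series and a series with small fluctuations. The third bounds the mean derivatives of a statistic. The theorem follows by combining them.

\medskip
\textit{Step 1: a weighted Poincar\'e argument.}
Iterating a Poincar\'e inequality over polynomials whose derivatives have mean zero is an idea used by \citet{ks}. The weights below make it sensitive to the degree. For a vector-valued polynomial $\phi$ on a product of spheres, let $\phi_\ell$ be its component of harmonic degree $\ell$, and define
\[
\|\phi\|_\sigma=\sum_{\ell\ge0}\sigma^{-\ell}\|\phi_\ell\|_{L^2}.
\]

\begin{lemma}\label{lem:appell}
Let $w_1,\dots,w_m$ be independent and uniform on the unit sphere of a subspace $E\subset\R^p$ of dimension $d\ge3$. Let $u_h=z_h+s_hw_h$, with fixed $\|z_h\|\le\sigma$ and $|s_h|\le1$, where $2D/d\le\sigma^4\le1$. Define $\mathcal A_r\in\Sym^r\mathcal K$ by $\sum_r\mathcal A_r=e^V/\E e^V$. For $0\le r\le D/2$ and every linear map $a$ from $\Sym^r\mathcal K$ to a Euclidean space,
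\[
\|a\mathcal A_r\|_\sigma\le\alpha_0^r\|a\|_F,\qquad \alpha_0=216\,\sigma^2/\sqrt{d-1}.
\]
\end{lemma}

\begin{proof}
We first establish two inequalities. Let $Y$ be a homogeneous harmonic polynomial of degree $k$ on $E$. On the sphere, $wY(w)$ has components only in degrees $k-1$ and $k+1$. The lower component is $\nabla Y/(d+2k-2)$, and its squared norm is $k\|Y\|_{L^2}^2/(d+2k-2)\le(k/d)\|Y\|_{L^2}^2$.

Let $\psi=(\psi_1,\dots,\psi_m)$ be tensor-valued, of harmonic degree $\ell<2D$. Contract one index of each $\psi_h$ with $w_h$. This does not increase the $L^2$ norm, and the result has components only in degrees $\ell\pm1$. The adjoint operation is multiplication by $w_h$. By the preceding paragraph, the component of degree $\ell+1$ therefore has norm at most
\[
\{(\ell+1)/d\}^{1/2}\|\psi\|_{L^2}\le\sigma^2\|\psi\|_{L^2}.
\]
After weighting, each of the two components contributes at most $\sigma\|\psi\|_\sigma$. Contraction with $z_h$ contributes at most the same. Let $\mathcal C$ denote contraction of each $\psi_h$ with $u_h$. Summing over $\ell$ gives, for every $\psi$ of degree less than $2D$,
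\begin{equation}\label{eq:contract}
\|\mathcal C\psi\|_\sigma\le3\sigma\|\psi\|_\sigma .
\end{equation}

Next let $\phi$ be a polynomial on $E^m$. Write $\nabla$ for the ambient gradient and $\nabla^S$ for its projection tangent to the product of spheres. Since $\nabla^SY=\nabla Y-kwY$, the field $\nabla^S\phi_\ell$ has components only in degrees $\ell\pm1$. It is tangent, and the spherical Laplacian preserves harmonic degree. Hence
\[
\|\nabla^S\phi_\ell\|_{L^2}^2=\E\langle\nabla\phi,\nabla^S\phi_\ell\rangle
\le\big\{\|(\nabla\phi)_{\ell-1}\|_{L^2}+\|(\nabla\phi)_{\ell+1}\|_{L^2}\big\}\|\nabla^S\phi_\ell\|_{L^2}.
\]
For $\ell\ge1$, the left side is at least $(d-1)\|\phi_\ell\|_{L^2}^2$. Summing with weights gives
\begin{equation}\label{eq:poincare}
\|\phi-\E\phi\|_\sigma\le\frac2{\sigma\sqrt{d-1}}\|\nabla\phi\|_\sigma .
\end{equation}

We now use induction on $r$. The case $r=0$ is immediate. For $r\ge1$, the polynomial $\phi=a\mathcal A_r$ has mean zero, and every directional derivative satisfies $\partial\mathcal A_r=(\partial V)\mathcal A_{r-1}$. View $a$ as a tensor symmetric in $r$ inputs from $\mathcal K$. Moving one input to the output gives a map $a'$ with $\|a'\|_F=\|a\|_F$. Put $\psi=a'\mathcal A_{r-1}$, which has degree at most $4r-4\le2D-4$. The gradient of $\phi$ in $w_h$ is $4s_h(\mathcal C^3\psi)_h$, projected onto $E$. By \eqref{eq:contract} and \eqref{eq:poincare},
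\[
\|\phi\|_\sigma\le\frac2{\sigma\sqrt{d-1}}\cdot4(3\sigma)^3\|\psi\|_\sigma=\alpha_0\|a'\mathcal A_{r-1}\|_\sigma .\qedhere
\]
\end{proof}

\textit{Step 2: the hierarchical prior.}

\begin{lemma}\label{lem:prior}
In both cases there is a factorization $e^{V(u)}=\mathcal R\sum_r\mathcal A_r(u)$, with $\mathcal R$ nonrandom and $\mathcal A_0=1$, such that
\[
\E_\pi\langle a,\mathcal A_r\rangle^2\le\alpha^{2r}\|a\|^2\quad(a\in\Sym^r\mathcal K,\ 1\le r\le D/2),\qquad \alpha^2=CD^5/N_* .
\]
\end{lemma}

\begin{proof}
In Case I, apply Lemma~\ref{lem:appell} with $E=\gamma^\perp$ and $z_h=t_h\gamma$. The norm $\|\cdot\|_\sigma$ dominates the $L^2$ norm, and $\alpha_0^2\le C\sigma^4/p\le CD/N_*$.

In Case II, let $\pi_0$ be the product of uniform measures, and take $\mathcal R=\E_{\pi_0}e^V$. Lemma~\ref{lem:appell}, with $E=\R^p$, $z_h=0$ and $s_h=1$, bounds $\phi=\langle a,\mathcal A_r\rangle$ with $\alpha_0^2\le CD/p^2$. It remains to change the measure from $\pi_0$ to $\pi$. Unmarked $L^q$ norms below refer to uniform measures.

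The function $\phi$ is a polynomial of degree at most $r$ in $V$. Hence $\phi_\ell=0$ for $\ell>4r$. Each $\phi_\ell$ is even in every $u_h$ and is a sum of functions of at most $r$ clusters. The harmonic expansion of $\phi_\ell^2$ therefore involves only degrees $\mathbf k=(k_1,\dots,k_m)$ that are all even, have sum at most $2\ell$, and have at most $2r$ nonzero entries. Call this set of degrees $\mathcal I$.

Let $Z_k$ be the reproducing kernel of the spherical harmonics of degree $k$. The von Mises--Fisher density relative to the uniform law is $\sum_k\lambda_kZ_k(\gamma,\cdot)$, where
\[
\lambda_k=I_{p/2-1+k}(\kappa)/I_{p/2-1}(\kappa)\le\rho^k .
\]
The bound follows from $I_{\nu+1}(\kappa)\le\kappa I_\nu(\kappa)/(2\nu+2)$, which holds term by term in the power series of the Bessel function. Let $L=d\pi/d\pi_0$, and let $\gamma,\gamma'$ be independent and uniform. The component of $L$ of degree $\mathbf k$ satisfies
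\[
\|L_{\mathbf k}\|_{L^2}^2=\Big(\prod_h\lambda_{k_h}^2\Big)\,\E\prod_hZ_{k_h}(\gamma,\gamma').
\]
The squared $L^2$ norm of $Z_k(\gamma,\cdot)$ is the dimension of the harmonic space, which is at most $p^k$. By (F3), its $L^{2r}$ norm is at most $(Dp)^{k/2}$. If $\mathbf k\in\mathcal I$ has $s$ nonzero entries, H\"older's inequality gives $\|L_{\mathbf k}\|_{L^2}^2\le\rho^{4s}(Dp)^\ell$. There are at most $m^s2^\ell$ such $\mathbf k$. Therefore
\[
\sum_{\mathbf k\in\mathcal I}\|L_{\mathbf k}\|_{L^2}^2\le(1+m\rho^4)^{2r}(2Dp)^\ell .
\]
The Cauchy--Schwarz inequality, (F3) and the identity $(2Dp)^{1/2}=2D\sigma^{-2}$ now give
\[
\E_\pi\phi_\ell^2\le(1+m\rho^4)^r(2Dp)^{\ell/2}\|\phi_\ell\|_{L^4}^2\le(1+m\rho^4)^r(6D)^\ell\sigma^{-2\ell}\|\phi_\ell\|_{L^2}^2 .
\]
Take square roots and sum over $\ell\le4r$. This yields
\[
\|\phi\|_{L^2(\pi)}\le\{36D^2(1+m\rho^4)^{1/2}\alpha_0\}^r\|a\|,
\]
which proves the claim because $N_*=p^2/(1+m\rho^4)$ in this case.
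\end{proof}

\textit{Step 3: derivatives of a statistic.}
Let $f$ be a scalar polynomial of degree at most $2D$ in the data. Let $\mathcal H=\mathbb S^{mn}$, and write $\mathbf G=(G_{hj})\in\mathcal H$. By Wick's formula, $g(\mathbf G)=\E(f\mid\mathbf G)$ is a polynomial of degree at most $D$, which we extend to all of $\mathcal H$. Let $P_u$ be the orthogonal projection on $\mathcal H$ that projects block $(h,j)$ onto $u_hu_h^\top$, and let $\Pi_u=I-P_u$. The untruncated perturbations are $\mathbf G^u\sim\mathcal N(0,\Pi_u)$. Define
\[
F_k(u)=\E\nabla^kg(\mathbf G^u)\in\Sym^k\mathcal H,\qquad b=2D^2\theta .
\]

\begin{lemma}\label{lem:deriv}
For every $u$ and $0\le k\le D$,
\[
\|\Pi_u^{\otimes k}F_k(u)\|^2\le2b^k\,\E(f^2\mid u),\qquad |F_0(u)-\E(f\mid u)|^2\le Cp^{-1}\E(f^2\mid u).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, truncation removes an event of probability at most $3mne^{-p/2}\le3e^{D-p/2}$. Let $h$ be a vector-valued polynomial of degree at most $D$. By (F2) and the Cauchy--Schwarz inequality, this event carries at most half of $\E\|h(\mathbf G^u)\|^2$. Thus
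\begin{equation}\label{eq:transfer}
\E\|h(\mathbf G^u)\|^2\le2\,\E\{\|h(\mathbf G)\|^2\mid u\}.
\end{equation}
In particular $\E g(\mathbf G^u)^2\le2\E(f^2\mid u)$. Another use of the Cauchy--Schwarz inequality on the removed event gives the second claim. Parseval's identity for Hermite polynomials on the range of $\Pi_u$ gives
\begin{equation}\label{eq:parseval}
\|\Pi_u^{\otimes k}F_k(u)\|^2\le k!\,\E g(\mathbf G^u)^2\le2\,k!\,\E(f^2\mid u).
\end{equation}

A bound of Bhattacharyya type supplies the dependence on $T$. Fix $\mathbf G$ with all $\|G_{hj}\|\le4\sqrt p$. For small $H\in\mathcal H$, let $L_H$ be the likelihood ratio of the data under $\mathbf G+H$ against $\mathbf G$. Let $\tilde H$ be the block-diagonal matrix with blocks $\tau\Sigma_{hj}^{-1/2}H_{hj}\Sigma_{hj}^{-1/2}$. The map $H\mapsto\tilde H$ has norm at most $p^{-1/2}$ for the Frobenius norms. A Gaussian integral and the cycle expansion of the exponential give
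\[
\E(L_HL_{H'}\mid\mathbf G)=\det(I-\tilde H\tilde H')^{-T/2}
=\sum_{k\ge0}\frac1{k!}\sum_{\omega}(T/2)^{c(\omega)}\tr\big(R_\omega\tilde H^{\otimes k}\tilde H'^{\otimes k}\big).
\]
The inner sum is over permutations $\omega$ of $k$ objects, $c(\omega)$ is the number of cycles, and $R_\omega$ is the orthogonal matrix that permutes the tensor factors.

We have $|\tr(R_\omega XX')|\le\|X\|_F\|X'\|_F$ and $\sum_\omega(T/2)^{c(\omega)}=\prod_{l=0}^{k-1}(T/2+l)\le(T+D)^k$. The powers $H^{\otimes k}$ span $\Sym^k\mathcal H$. Writing $Q_k=\nabla^k_HL_H|_{H=0}$, we conclude that
\[
\E(\langle Q_k,a\rangle^2\mid\mathbf G)\le k!\{(T+D)/p\}^k\|a\|^2\qquad(a\in\Sym^k\mathcal H).
\]
Since $\nabla^kg(\mathbf G)=\E(fQ_k\mid\mathbf G)$, it follows that $\|\nabla^kg(\mathbf G)\|^2\le k!\{(T+D)/p\}^k\E(f^2\mid\mathbf G)$. Jensen's inequality and \eqref{eq:transfer} give
\[
\|F_k(u)\|^2\le2\,k!\{(T+D)/p\}^k\E(f^2\mid u).
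\]
Combine this with \eqref{eq:parseval}, and use $k!\le D^k$ and $\min\{1,(T+D)/p\}\le2D\theta$.
\end{proof}

\textit{Step 4: removing the singular projection.}
Normalize $\E_\pi f^2=1$. Let a tensor $a\in\Sym^k\mathcal H$ act on polynomials by $a(\partial)g=\langle a,\nabla^kg\rangle$. Products of tensors correspond to compositions, and
\[
F_k(u)=\big[e^{\Pi_u/2}(\partial)\nabla^kg\big](0).
\]
We have $\Pi_u/2=I/2+\Lambda V(u)$, where the linear map $\Lambda:\mathcal K\to\Sym^2\mathcal H$ places $-1/2$ times component $h$ in each of the $n$ diagonal blocks of cluster $h$. Its norm is $\sqrt n/2$. It extends to an algebra homomorphism whose norm on $\Sym^r\mathcal K$ is at most $n^{r/2}$.

With $\mathcal R$ from Lemma~\ref{lem:prior}, put $\tilde g=(e^{I/2}\Lambda\mathcal R)(\partial)g$ and $c_k=\nabla^k\tilde g(0)$. The tensors $c_k$ are nonrandom and vanish for $k>D$. Then
\[
F_k(u)=c_k+\sum_{r\ge1}c_{k+2r}[\Lambda\mathcal A_r(u)],
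\]
where the brackets denote contraction of $2r$ indices. Let $R=\max_kb^{-k/2}\|c_k\|$ and $\epsilon=\sqrt n\,\alpha b$. Since $\epsilon^2\le CD^9N/N_*\le C\delta$, we may assume $\epsilon\le1/5$. Applying Lemma~\ref{lem:prior} to each coordinate of the remaining $k$ indices gives
\begin{equation}\label{eq:fluct}
\|F_k-c_k\|_{L^2(\pi)}\le\sum_{r\ge1}(\sqrt n\,\alpha)^r\|c_{k+2r}\|\le\tfrac54\epsilon Rb^{k/2}\le\tfrac14Rb^{k/2}.
\end{equation}

Although $\Pi_u$ is singular, a nonrandom tensor loses little under it on average. The copies of $P_u$ acting on different indices are commuting projections, so
\[
\E_\pi\|\Pi_u^{\otimes k}c_k\|^2\ge(1-k\|\E_\pi P_u\|_{\rm op})\|c_k\|^2 .
\]
Let $u'$ be an independent draw from $\pi$. Bounding each block by its Frobenius norm gives, in both cases,
\[
\|\E_\pi P_u\|_{\rm op}\le\max_h\{\E(u_h^\top u_h')^4\}^{1/2}\le C\sigma^4\le CDp/N_* .
\]
Hence $k\|\E_\pi P_u\|_{\rm op}\le C\delta\le3/4$ for $k\le D$. By Lemma~\ref{lem:deriv} and \eqref{eq:fluct},
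\[
\tfrac12\|c_k\|\le\|\Pi_u^{\otimes k}F_k\|_{L^2(\pi)}+\|F_k-c_k\|_{L^2(\pi)}\le(\sqrt2+R/4)\,b^{k/2}.
\]
Maximizing over $k$ gives $R\le4\sqrt2$. Now \eqref{eq:fluct} with $k=0$ shows that $\Var_\pi F_0\le50\epsilon^2$. With the second claim of Lemma~\ref{lem:deriv}, we obtain, for every polynomial $f$ of degree at most $2D$,
\begin{equation}\label{eq:corr}
\Var_\pi\{\E(f\mid u)\}\le C\delta\,\E_\pi f^2 .
\end{equation}

\textit{Step 5: the risk.}
Let $\chi(u)$ be an entry of $u_iu_i^\top$, let $f$ be the corresponding entry of $\hat U$, and put $f_0=f-\E_\pi\chi$. By \eqref{eq:corr},
\[
\E_\pi(f-\chi)^2\ge\E_\pi f_0^2-2(C\delta\,\E_\pi f_0^2\,\Var_\pi\chi)^{1/2}+\Var_\pi\chi\ge(1-C\delta)\Var_\pi\chi .
\]
The variances of the entries sum to $1-\|\E_\pi u_iu_i^\top\|_F^2$. This equals $1-1/p$ in Case II, and it is at least $1-\sigma^4-1/(p-1)$ in Case I. Both quantities are at least $1-C\delta$. In Case I, the conditioning event has probability at least $1-1/p\ge1-\delta$. The risk is therefore at least $1-C\delta$ in both cases. \qed

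\end{document}
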